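\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\A{\mathbf A}\def\B{\mathbf B}\def\D{\mathbf D}\def\G{\mathbf G}
\def\H{\mathbf H}\def\I{\mathbf I}\def\K{\mathbf K}\def\L{\mathbf L}
\def\M{\mathbf M}\def\P{\mathbf P}\def\Q{\mathbf Q}\def\S{\mathbf S}
\def\T{\mathbf T}\def\U{\mathbf U}\def\V{\mathbf V}\def\W{\mathbf W}
\def\Sig{\mathbf\Sigma}\def\Gam{\mathbf\Gamma}\def\Del{\mathbf\Delta}
\def\Lam{\mathbf\Lambda}\def\Om{\mathbf\Omega}
\def\R{\mathbb R}\def\E{\mathrm E}\def\F{\mathrm F}
\def\tr{\operatorname{tr}}\def\var{\operatorname{var}}
\def\pr{\operatorname{pr}}\def\rank{\operatorname{rank}}

\title{\bf A Necessary and Sufficient Condition for Detecting Serial Dependence in Gaussian and Independent-Component HDLSS Data with Unknown Axes}
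\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine when serial dependence can be detected from a fixed number $n$ of observations of diverging dimension whose location, scale and principal axes are unknown. The series is stationary, and either is Gaussian with well-conditioned standardized covariance or has independent principal components with regular densities. Its covariance spectrum is arbitrary. For $n\ge5$ and any level in $[1/n,1)$, a consistent test exists if and only if, once $n-3$ leading principal components are removed, the traces of the autocovariance matrices vary across nonzero lags by much more than the Frobenius norm of the remaining covariance. We also propose a tuning-free permutation test. For Gaussian first-order autoregressions with a scalar coefficient $|\rho|\le1/2$ and dimension above a constant, we find the required sample size up to a constant factor for every covariance matrix, and show that this test attains it. Its power guarantee extends to non-Gaussian innovations.
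\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be a stretch of a stationary series in $\R^p$ with covariance matrix $\Sig$, and consider the hypothesis
\[
\mathsf H_0:\ X_1,\dots,X_n\text{ are i.i.d., with an unspecified marginal law.}
\]
When $p$ is large, the coordinates may supply the replication that a short series lacks. How much they supply depends on their cross-sectional dependence, which is unknown and cannot in general be estimated from a few observations.

High-dimensional white noise tests \citep{cyz,llyy,chll} and kernel tests of serial independence \citep{lxz} are justified as $n\to\infty$. \citet{wise} introduced WISE, a lag-weighted sum of pairwise similarities, and gave the first consistency theorem for this problem in the high-dimension-low-sample-size (HDLSS) regime, where $n$ is fixed and $p\to\infty$. Following \citet{hmn} and \citet{ahn}, they assume weak dependence among coordinates. For Gaussian data their conditions imply $\tr\Sig^2=o(p^2)$, which excludes even one pervasive factor.

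Strong cross-sectional dependence is a known obstacle. \citet{efron} showed that it can reduce the effective dimension of a microarray study from about $20{,}000$ to about $17$. \citet{hoff} proved that tests invariant under all linear changes of coordinates are trivial when $p\ge n$, and \citet{chenliu} developed tests in the matrix normal model under regularity conditions on the covariance. Separating a few large eigenvalues from a nearly spherical remainder is familiar from HDLSS principal component analysis \citep{jung} and two-sample testing \citep{ay}. It is also known that particular distance and kernel statistics see only linear dependence in high dimension \citep{zzys}. These results leave open which serial dependence \emph{some} test can detect with $n$ fixed, and how many observations a given covariance spectrum requires.

We give three results. First, Theorem~\ref{t1} is a necessary and sufficient condition for HDLSS consistency when location, scale and principal axes are unknown. It covers regular Gaussian series, with no separability between time and space, and series with independent non-Gaussian principal components. The spectrum is unrestricted, and the impossibility half applies to all tests. Traces of autocovariances, the signal in the HDLSS theorem of \citet{wise}, turn out to be the only signal that yields consistency, and exactly $n-3$ principal components can be discarded. Second, Theorem~\ref{t2} shows that one tuning-free similarity test is consistent against short-memory lag profiles in the presence of arbitrary factors, whose number may be a small fraction of $n$. Third, for Gaussian autoregressions with a scalar coefficient, Theorems~\ref{t3} and~\ref{t4} show that the same test needs only a constant multiple of the sample size of the best test that knows the spectrum, whatever that spectrum is.

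Section~\ref{method} describes the test, Section~\ref{theory} states the results, and Section~\ref{conc} concludes. All proofs are in the Supplementary Material that follows.

\section{Method}\label{method}

\subsection{Similarity matrix}

Let $\K=[\langle X_s,X_t\rangle]_{s,t=1}^n$ and $k=\min(p,\lfloor n/2\rfloor)$. Our similarity matrix $\S$ is the orthogonal projection onto the $k$ leading eigenvectors of $\K$. Within a repeated eigenvalue, the eigenvectors are chosen uniformly at random. Thus $S_{st}$ is the inner product of the whitened scores of $X_s$ and $X_t$ on the first $k$ uncentered principal components. A factor occupies only one of these directions, however large its variance.

\subsection{Test statistic}

The lag-$h$ sum of similarities and its permutation mean are
\[
Z_h=\sum_{t=1}^{n-h}S_{t,t+h},\qquad
\bar Z_h=\frac{(n-h)(\mathbf 1^\top\S\mathbf 1-k)}{n(n-1)}.
\]
We aggregate them as
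\[
Z=Z(\S)=\sum_{h=1}^{n-1}h^{-2}|Z_h-\bar Z_h|.
\]
Write $\S_\pi=[S_{\pi(s)\pi(t)}]$. The \emph{projection test} rejects when the fraction of permutations $\pi$ with $Z(\S_\pi)\ge Z(\S)$ is at most $\alpha$. It has level $\alpha$ under every i.i.d.\ law. The lag aggregation is adapted from \citet{wise}, and permutation tests based on a leading eigenvector appear in \citet{efron}.

\section{Theoretical Properties}\label{theory}

Let $\Sig$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$ and orthonormal eigenvectors $o_1,\dots,o_p$. Put
\[
t_j=\sum_{i>j}\lambda_i,\qquad s_j^2=\sum_{i>j}\lambda_i^2,\qquad R_j=t_j^2/s_j^2,
\]
with $R_j=0$ for $j\ge p$. The $R_j$ are the effective ranks of \citet{bllt}. We write $\|\cdot\|$, $\|\cdot\|_\F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $\lesssim$, $\asymp$ for comparisons up to constants.

For a given alternative, define the optimal power
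\begin{equation}\label{beta}
\beta_{n,p}=\sup_\phi\ \inf_{\mu,c,\mathbf O}\ \E\,\phi(\mu+c\mathbf OX_1,\dots,\mu+c\mathbf OX_n).
\end{equation}
Here $\phi$ ranges over all level-$\alpha$ tests of $\mathsf H_0$, while $\mu\in\R^p$, $c>0$ and $\mathbf O$ is orthogonal. The test may therefore know everything about the alternative except its location, scale and axes. In particular, $\beta_{n,p}$ bounds the power of every scale-invariant test based on Euclidean distances.

\subsection{Consistency analysis}

Let the series be weakly stationary, with $\Gam_h=\operatorname{cov}(X_{t+h},X_t)$. Its standardized principal components are
\[
\zeta_j=\lambda_j^{-1/2}\big(\langle X_t-\E X_t,o_j\rangle\big)_{t=1}^n\in\R^n .
\]
We assume one of the following conditions, where $C_0$, $f_0$ and $f_1$ do not depend on $p$.
\begin{itemize}
\item[(C1)] The vector $(\zeta_1,\dots,\zeta_p)$ is Gaussian, and its covariance matrix has eigenvalues in $[1/C_0,C_0]$.
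\item[(C2)] The $\zeta_j$ are independent, with densities lying between functions $f_0$ and $f_1$ such that $f_0>0$ almost everywhere and $\int(1+\|x\|^4)f_1(x)\,dx<\infty$.
\end{itemize}
Let $\Q_j$ be the projection onto the span of $o_{j+1},\dots,o_p$, and define
\begin{equation}\label{theta}
\Theta_{n,p}=\frac{\max_{1\le h<n}\gamma_h-\min_{1\le h<n}\gamma_h}{s_{n-3}},\qquad \gamma_h=\tr(\Q_{n-3}\Gam_h).
\end{equation}

\begin{theorem}[Exact criterion under HDLSS asymptotics]\label{t1}
Fix $n\ge5$ and $\alpha\in[1/n,1)$, and assume (C1) or (C2). As $p\to\infty$,
\[
\beta_{n,p}\to1\quad\text{if and only if}\quad\Theta_{n,p}\to\infty .
\]
When the condition holds, permutation tests achieve consistency. The condition is necessary at every level $\alpha\in(0,1)$.
\end{theorem}

\begin{remark}[Factors]
Suppose $\Gam_h=r_h\Sig$, with $r_1,\dots,r_{n-1}$ fixed and not all equal. The criterion becomes $R_{n-3}\to\infty$. If a fixed number $q$ of eigenvalues have order at least $p$ and the rest have order one, consistency is possible exactly when $n\ge q+3$.
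\end{remark}

\begin{remark}[Only traces matter]
Take a Gaussian VAR(1) series with $\Sig=\I$ whose coefficient is one half of a cyclic permutation matrix. Then $\|\Gam_1\|_\F^2=p/4$, but $\Theta_{n,p}=0$ for $p\ge n$, so no test is consistent. The same holds when the coordinates are independent copies of the nonlinear moving average $\epsilon_t\epsilon_{t-1}\epsilon_{t-2}$, or of a GARCH series with finite fourth moment, driven by Gaussian noise. Both satisfy (C2). \citet{wise} report good power against such series with an $\ell_1$ similarity. Any HDLSS consistency there must come from knowledge of the coordinate axes, which that similarity uses.
\end{remark}

\begin{remark}[The level]\label{rlevel}
The bound $\alpha\ge1/n$ only guards against highly symmetric lag profiles. If $\min_{2\le h<n}|\gamma_1-\gamma_h|$ is comparable to the numerator in \eqref{theta}, then $\alpha\ge2/n!$ suffices. Five observations are then enough at level $0.05$.
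\end{remark}

The test that proves Theorem~\ref{t1} uses the lag profile and the spectrum. The projection test uses neither.

\begin{theorem}[Adaptive consistency under HDLSS asymptotics]\label{t2}
For $\alpha\in(0,1)$ and $L\ge1$, there are $c>0$ and $n_0$ with the following property. Fix $n\ge n_0$ and let $p\to\infty$. Suppose there are orthogonal projections $\Q$ of corank at most $cn$ and numbers $\gamma_0,\dots,\gamma_{n-1}$, depending on $p$, such that $\gamma_*=\max_{h\ge1}|\gamma_h|>0$ and
\[
\langle\Q X_s,\Q X_t\rangle=\gamma_{|s-t|}+o_P(\gamma_*),\qquad |\gamma_h|\le L\gamma_*h^{-2}\quad(h\ge1).
\]
Then the power of the projection test tends to one.
\end{theorem}

\begin{remark}
Nothing is assumed about $(\I-\Q)X_t$. Suppose (C1) or (C2) holds, some test is consistent with $m\ge5$ observations, and $\gamma_h=\tr(\Q_{m-3}\Gam_h)$ obeys the decay bound. Then the projection test is consistent once $n\ge\max(n_0,m/c)$. Indeed, let $\Q$ remove the mean and the first $m-3$ components. The inner products then deviate from $\gamma_{|s-t|}$ by $O_P(s_{m-3})$, which is $o_P(\gamma_*)$ by Theorem~\ref{t1}.
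\end{remark}

\subsection{Finite-sample optimality}

We now allow any $n$ and $p$ and consider
\begin{equation}\label{ar}
X_t=\rho X_{t-1}+\varepsilon_t\quad(2\le t\le n),\qquad 0<|\rho|\le1/2.
\end{equation}
The $\varepsilon_t$ are i.i.d.\ with a density on $\R^p$, and need not be centered. The initial value $X_1$ is independent of them and otherwise arbitrary. Define
\[
D_n=\sup_{\Q}\frac{(\E\|\Q\varepsilon_2\|^2)^2}{\E\langle\Q\varepsilon_2,\Q\varepsilon_3\rangle^2+n^{-1}\var\|\Q\varepsilon_2\|^2}.
\]
The supremum is over nonzero orthogonal projections of corank at most $n/4$ with $\E\|\Q\varepsilon_2\|^4<\infty$. It is zero if there are none.

\begin{theorem}[Power for arbitrary innovations]\label{t3}
For $\alpha,\epsilon\in(0,1)$ there is $C=C(\alpha,\epsilon)$ such that, under \eqref{ar}, the projection test has power at least $1-\epsilon$ whenever
\[
\min(n,p)\ge C\quad\text{and}\quad\rho^2n\{\min(n,p)+D_n\}\ge C .
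\]
\end{theorem}

For the converse, put $d_j=\min(j,p)+R_j$.

\begin{theorem}[Limit on all tests]\label{t4}
There are absolute constants $C$ and $n_0$ such that, if \eqref{ar} is stationary and Gaussian and $n\ge n_0$, then for every $p$ and $\Sig$,
\[
\beta_{n,p}\le\alpha+C|\rho|\sqrt{n\,d_{2n}} .
\]
\end{theorem}

\begin{corollary}[Sample size for every spectrum]\label{cor}
Let \eqref{ar} be stationary and Gaussian, and set
\[
n_*(\rho,\Sig)=\min\big\{j\ge1:\ \rho^2j\{\min(j,p)+R_j\}\ge1\big\}.
\]
There is $C=C(\alpha,\epsilon)$ such that the following holds for all $p\ge C$ and all $\Sig$. If $n\ge Cn_*$, the projection test has power at least $1-\epsilon$, whatever the location, scale and axes. If $n\le n_*/C$, then $\beta_{n,p}\le\alpha+\epsilon$.
\end{corollary}

\begin{remark}
For centered data, the statistic $\sum_t\langle X_t,X_{t+1}\rangle$ has signal-to-noise ratio of order $|\rho|\sqrt{nR_0}$, and $R_0$ is the covariance analogue of Efron's effective dimension. The corollary replaces $R_0$ by $\min(n,p)+R_n$. If $\lambda_j=j^{-a}$ with $a>1$ and $p\ge1/|\rho|$, that ratio reaches one only at $n\asymp\rho^{-2}$, whereas $n_*\asymp|\rho|^{-1}$.
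\end{remark}

\section{Conclusion}\label{conc}

Under (C1) or (C2), with location, scale and axes unknown, the ratio \eqref{theta} decides whether dimension can compensate for a fixed sample size. For Gaussian autoregressions with a scalar coefficient, projecting onto half as many principal components as there are observations gives the optimal sample size up to a constant factor.

Two questions remain. Our adaptive test tolerates $cn$ factors rather than $n-3$, and we do not know the exact cost of an unknown lag profile. The matching finite-sample bounds are proved only for a scalar coefficient. For matrix coefficients and growing $n$, features other than traces become informative.

\appendix
\section*{Supplementary Material}

\section{Proof of Theorem~\ref{t1}}

\subsection{Preliminaries}

Constants in this section may depend on $n$ and on (C1) or (C2). Put $N=n-1$, identify $\mathbf 1^\perp\subset\R^n$ with $\R^N$, and let $z_i$ be the projection of $\zeta_i$ onto it. Define
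\[
\G_j=\sum_{i>j}\lambda_iz_iz_i^\top,\qquad \M_j=\E\G_j=\tau_j\I+\Del_j,\qquad\tr\Del_j=0 .
\]
Then $\G=\G_0$ is the Gram matrix of the centered data. The matrix $\M_{N-2}$ is the restriction of $[\gamma_{|s-t|}]$ to $\mathbf 1^\perp$. Its quadratic form at the difference of the $s$th and $t$th coordinate vectors is $2(\gamma_0-\gamma_{|s-t|})$. So $\Del_{N-2}$ is a linear function of the $\gamma_h$ that vanishes exactly when $\gamma_1=\dots=\gamma_{n-1}$, and
\[
\Theta_{n,p}\asymp\|\Del_{N-2}\|/s_{N-2}.
\]

\begin{lemma}\label{l1}
Assume (C1) or (C2), fix $j$, and let $p\to\infty$.
\begin{itemize}
\item[(a)] All eigenvalues of $\M_j$ are of order $t_j$, and $\|\G_j-\M_j\|=O_P(s_j)$. Both $\tr\G_j/t_j$ and its reciprocal are $O_P(1)$.
\item[(b)] The law of $(z_1,\dots,z_j,\G_j)$ is mutually contiguous with the law obtained on replacing $z_1,\dots,z_j$ by independent standard normal vectors, independent of $\G_j$.
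\item[(c)] Suppose $\lambda_{j+1}/s_j\to0$. Along a subsequence, the law of $(\G_j-\M_j)/s_j$ is within $o(1)$ in total variation of a fixed nondegenerate normal law on symmetric matrices, convolved with a tight sequence of laws.
\end{itemize}
\end{lemma}

\begin{proof}
Under (C2), the $z_i$ satisfy density bounds of the same kind, for which we keep the notation $f_0,f_1$.

(a) The matrices $\E z_iz_i^\top$ are uniformly well conditioned, and the entries of $\G_j$ have variance $O(s_j^2)$. If $\tr\G_j\le xt_j$, then at least half of the weight $t_j$ lies on indices with $\|z_i\|^2\le2x$. This has probability at most $2\max_i\pr(\|z_i\|^2\le2x)$, which tends to zero uniformly as $x\to0$.

(b) Under (C1), the conditional law of $(z_1,\dots,z_j)$ given the other $z_i$ is normal, with covariance bounded above and below and mean $O_P(1)$. Under (C2), use independence and the density bounds.

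(c) Put $a_i=\lambda_i/s_j$ for $i>j$, so $\sum a_i^2=1$ and $\max a_i\to0$. Under (C1), $\tr(\H\G_j)/s_j$ is a quadratic form in standard normal variables. Its matrix has operator norm $o(1)$ and Frobenius norm of order $\|\H\|$, so a subsequence has a nondegenerate normal limit. Once $\max a_i^2\le x$, the characteristic function at $\H$ has modulus at most
\[
\prod_i(1+ca_i^2\|\H\|^2)^{-1/4}\le(1+cx\|\H\|^2)^{-1/(4x)} .
\]
This is integrable for a small fixed $x$. Fourier inversion and Scheff\'e's lemma give convergence in total variation.

Under (C2), let $f_*$ be the density proportional to the minimum of $f_0$ and the standard normal density. Generate each $z_i$ from $f_*$ with a fixed probability $\omega>0$, and from a residual law otherwise. Let $J$ be the set of indices drawn from $f_*$. Then $\theta=\sum_{i\in J}a_i^2\to\omega$ in probability.

Let $\chi$ be the characteristic function of $zz^\top$ for $z\sim f_*$. The sum of $N+1$ independent copies has density at most a constant times a bounded Wishart density. Hence $\chi\in L^{2N+2}$, and $|\chi|$ is bounded away from one outside each neighborhood of zero. Near zero, $|\chi(\H)|\le\exp(-c\|\H\|^2)$. It follows that $\int_{\|\H\|>L}|\chi(a\H)|^{\theta/a^2}d\H\to0$ as $a\to0$ and then $L\to\infty$, uniformly in $\theta\ge\omega/2$. The inequality
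\[
\prod_{i\in J}|\chi(a_i\H)|\le\sum_{i\in J}\frac{a_i^2}{\theta}|\chi(a_i\H)|^{\theta/a_i^2}
\]
therefore upgrades the central limit theorem for $\sum_{i\in J}a_iz_iz_i^\top$, centered given $J$, to total variation. The rest of $(\G_j-\M_j)/s_j$ is independent of this sum given $J$. It is tight by (a).
\end{proof}

\subsection{Necessity}

Suppose $\Theta_{n,p}$ is bounded along a subsequence. We pass to further subsequences freely.

In \eqref{beta}, draw $\mathbf O$ from Haar measure, $u=c^2$ from the standard exponential law, and $\mu$ from $N(0,v\I)$. Apply the same randomization to an i.i.d.\ $N(0,\kappa\Sig)$ sample, with $\kappa\asymp1$ chosen below. The result is a mixture of null laws. As $v\to\infty$ for fixed $p$, the sample mean becomes independent of the centered data, with the same law under both hypotheses, up to vanishing total variation. Given $u\G$, the centered data are uniform on their orbit under rotations. It thus suffices to show that the null law of $u\G$ is contiguous to its alternative law. Power tending to one would then force the size to tend to one.

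\medskip\noindent\emph{Case 1: $\lambda_{N-1}/s_{N-2}\to0$.}
Take $j=N-2$ and $\kappa=\tau_j/t_j$. Since $\Del_j/s_j$ is bounded, Lemma~\ref{l1}(c) describes the law of $(\G_j-\tau_j\I)/s_j$ under both hypotheses. The approximating laws are tight, with densities bounded above, and bounded below on compact sets. They are therefore mutually contiguous. Lemma~\ref{l1}(b) extends this to $\G$, and so to $u\G$.

\medskip\noindent\emph{Case 2: $\lambda_{N-1}\asymp s_{N-2}$.}
Put $\tau=\tau_{N-1}$ and $\kappa=\tau/t_{N-1}$. Let $\B_0$ and $\B_1$ have the null and alternative laws of $\G_{N-1}$. Since $\|\Del_{N-1}-\Del_{N-2}\|\lesssim\lambda_{N-1}$,
\begin{equation}\label{Bs}
\B_i=\tau\I+O_P(\lambda_{N-1}),\qquad i=0,1.
\end{equation}
Let $\A=\U\Lam\U^\top$, where $\U$ is an $N\times(N-1)$ standard normal matrix and $\Lam=\operatorname{diag}(\lambda_1,\dots,\lambda_{N-1})$. Take $\U,u,\B_0,\B_1$ independent. The laws of $(\sqrt u\,\U,u)$ and $(\U,u)$ are equivalent. So by Lemma~\ref{l1}(b), it suffices to show that the law of $\A+u\B_0$ is contiguous to that of $\A+u\B_1$.

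We compute the density of $\A+u\B$ for a fixed nonzero $\B\succeq0$. Let $a_1,\dots,a_{N-1}$ be the positive eigenvalues of $\A$, and let $e$ be its unit null vector. The eigenvectors are Haar distributed and independent of $a$. By the Jacobian of the singular value decomposition, $a$ has density proportional to $\mathcal I(a)\prod_{i<l}|a_i-a_l|$, where
\[
\mathcal I(a)=\int_{O(N-1)}\exp\{-\tfrac12\tr(\Lam^{-1}\mathbf O\operatorname{diag}(a)\mathbf O^\top)\}\,d\mathbf O .
\]
By the Jacobian of the spectral decomposition, surface measure on the matrices of rank $N-1$ has eigenvalue factor $\prod_ia_i\prod_{i<l}|a_i-a_l|$. The unit normal to this surface is $ee^\top$. Almost every positive definite $\K$ is uniquely of the form $\A+u\B$, with $u=\max\{x:\K\succeq x\B\}$. The density is therefore
\begin{equation}\label{dens}
f_{\B}(\K)\ \propto\ \frac{\exp(-u)\,\mathcal I(a)}{(e^\top\B e)\prod_ia_i},
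\end{equation}
with a constant that does not depend on $\B$.

Now draw $\K=\A+u\B_0$ and decompose it as $\A'+u'\B_1$, with associated $a'$ and $e'$. Contiguity follows if $f_{\B_0}(\K)/f_{\B_1}(\K)=O_P(1)$. We bound the factors in \eqref{dens} in turn.

The vector $e$ is uniform and independent of the $\B_i$. By Lemma~\ref{l1}(a), each $e^\top\B_ie/\tau$ and its reciprocal are $O_P(1)$, and $e'^\top\B_1e'=O_P(\tau)$. In particular,
\[
u'\le u\,e^\top\B_0e/e^\top\B_1e=O_P(1).
\]
By \eqref{Bs}, $\A'-\A=(u-u')\tau\I+O_P(\lambda_{N-1})$. Both $\A$ and $\A'$ have smallest eigenvalue zero, so $(u-u')\tau=O_P(\lambda_{N-1})$. Since $a_i\ge\lambda_{N-1}\sigma_{\min}(\U)^2$, we obtain $\max_ia_i'/a_i=O_P(1)$.

Finally, $\mathcal I$ decreases in each argument. On the event $\max_ia_i'/a_i\le L$, Jensen's inequality gives
\[
\frac{\mathcal I(a')}{\mathcal I(a)}\ge\frac{\mathcal I(La)}{\mathcal I(a)}
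=\E\big[\exp\{-\tfrac{L-1}2\|\U\|_\F^2\}\mid a\big]
\ge\exp\big\{-\tfrac{L-1}2\E(\|\U\|_\F^2\mid a)\big\}.
\]
The last conditional expectation has mean $N(N-1)$. Thus the density ratio is $O_P(1)$, which proves necessity.

\subsection{Sufficiency}

The next lemma says that factors which leave two dimensions free cannot generically imitate a change in the temporal covariance.

\begin{lemma}\label{l2}
Let $\D_0$ and $\D_1\succ0$ be linearly independent quadratic forms on $\R^m$.
\begin{itemize}
\item[(a)] Their restrictions to almost every subspace of a given dimension at least two are linearly independent.
\item[(b)] Let $l\le m-2$. For almost every $\V\in\R^{m\times l}$, we have $\rank(\V\V^\top-\D_0-x\D_1)>l$ for all real $x$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Dependence is an algebraic condition on a basis of the subspace. It fails whenever the subspace contains two vectors at which the ratio of the two forms differs.

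(b) The case $l=0$ is immediate. Otherwise the exceptional set is semialgebraic. Suppose it has positive measure. By semialgebraic selection and stratification \citep{bcr}, there are an open set of full-rank $\V$ and a smooth function $x(\V)$ on it such that $\A'=\V\V^\top-\D_0-x(\V)\D_1$ has constant rank at most $l$.

The derivative of a symmetric matrix of constant rank vanishes as a form on its kernel. Differentiating in the scale of one column $v$ of $\V$ shows that $vv^\top$ is a multiple of $\D_1$ on $\ker\A'$. That kernel has dimension at least two and $\D_1\succ0$, so $v\perp\ker\A'$. This holds for every column, and comparing dimensions gives $\ker\A'=\ker\V^\top$. Hence $\D_0+x(\V)\D_1$ vanishes on $\ker\V^\top$ throughout an open set, contradicting (a).
\end{proof}

Suppose $\Theta_{n,p}\to\infty$. It suffices to show that every subsequence has a further subsequence on which $\beta_{n,p}\to1$. Write $\M=\M_{N-2}$ and $\tau=\tau_{N-2}$. Rescale so that $\|\Del_{N-2}\|=1$, which gives $s_{N-2}\to0$ and $\tau\gtrsim1$.

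Pass to a subsequence on which $\Del_{N-2}\to\Del\ne0$, and on which $\tau,\lambda_1,\dots,\lambda_{N-2}$ converge in $[0,\infty]$. Let $q\le N-2$ of these eigenvalues have nonzero limits, and let $q_1\le q$ have infinite limits. Then
\begin{equation}\label{GAM}
\G=\A+\M+o_P(1),\qquad\A=\sum_{i\le q}\lambda_iz_iz_i^\top .
\end{equation}

Let $\nu_1\ge\dots\ge\nu_N$ be the eigenvalues of $\M^{-1}\G$. Use the permutation test that rejects for small values of
\[
\Psi=\nu_{q+1}/\nu_N-1,
\]
with $\Psi=\infty$ if $\nu_N=0$. This statistic is invariant under location, scale and rotation. By \eqref{GAM} and Weyl's inequalities, there is $\epsilon_p\to0$ with $\pr(\tau\Psi\le\epsilon_p)\to1$.

Permuting the data amounts to replacing $\M$ by a permuted matrix $\M_\pi$. Denote the resulting statistic by $\Psi_\pi$. We claim that
\begin{equation}\label{claim}
\Del_\pi\ne\Del\quad\Longrightarrow\quad\pr(\tau\Psi_\pi\le\epsilon_p)\to0 .
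\end{equation}
By Lemma~\ref{l1}(b) and Skorokhod's representation, we may assume on a further subsequence that $(z_1,\dots,z_q)$ converges almost surely to an absolutely continuous limit, and that the error in \eqref{GAM} vanishes almost surely.

Consider a sample point at which $\tau\Psi_\pi\le\epsilon_p$ infinitely often. Along those indices, let $\nu$ be the smallest eigenvalue of $\M_\pi^{-1}\G$. Evaluating at a null vector of $\A$ shows that $\nu$ is bounded. Hence $\G=\A'+\nu\M_\pi+o(1)$ for some $\A'\succeq0$ of rank at most $q$. Equivalently,
\[
\A'=\A-(\M_\pi-\M)-x\M_\pi/\tau+o(1),\qquad x=(\nu-1)\tau .
\]
Evaluating at null vectors of $\A$ and of $\A'$ bounds $x$ above and below, so we may assume that $x$ converges. Also $\M_\pi-\M\to\D_0=\Del_\pi-\Del$ and $\M_\pi/\tau\to\D_1\succ0$. These two limits are linearly independent, because $\D_0$ is nonzero and traceless.

Take the Schur complement in $\A'$ of the diverging block on the span of $z_1,\dots,z_{q_1}$. It has rank at most $q-q_1$. In the limit, the restriction of
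\[
\sum_{q_1<i\le q}\lambda_iz_iz_i^\top-\D_0-x\D_1
\]
to $\{z_1,\dots,z_{q_1}\}^\perp$ therefore has rank at most $q-q_1$. This space has dimension at least $q-q_1+2$. By parts (a) and (b) of Lemma~\ref{l2}, applied in that order, the event has probability zero. This proves \eqref{claim}.

With probability tending to one, the permutation $p$-value is thus at most $|\mathcal A|/n!$, where $\mathcal A=\{\pi:\Del_\pi=\Del\}$. For $n\ge5$, a subgroup of index below $n$ contains the alternating group. That group is doubly transitive, so it fixes only multiples of the identity among forms on $\mathbf 1^\perp$. Since $\Del$ is nonzero and traceless, $|\mathcal A|/n!\le1/n\le\alpha$. This completes the proof of Theorem~\ref{t1}.

Under the condition of Remark~\ref{rlevel}, every member of $\mathcal A$ preserves adjacency in time, so $|\mathcal A|=2$. \qed

\section{Proofs of Theorems~\ref{t2} and~\ref{t3}}

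\subsection{Permutation estimates}

Let $\L$ be the $n\times n$ lower shift matrix and $\W_h=\L^h+(\L^h)^\top$, so that $2Z_h=\tr(\W_h\S)$. The spectral gap of random transpositions \citep{ds} gives, for a uniform permutation $\pi$,
\begin{equation}\label{poin}
\var f(\pi)\le\frac1{2n}\sum_{s<t}\E\{f(\pi)-f(\pi\circ(s\,t))\}^2 .
\end{equation}

\begin{lemma}\label{l3}
Let $n\ge4$, and let $\P,\P'$ be orthogonal projections on $\R^n$ of ranks $a\ge1$ and $b$. Let $\pi$ be uniform among all permutations, or among those fixing $1$. With absolute constants, for every $h\ge1$,
\[
\E Z(\P_\pi)\lesssim\sqrt{a/n},\qquad
\E\Big|\tr(\W_1\P_\pi\W_h\P'_\pi)-\frac{2ab}n1\{h=1\}\Big|\lesssim\sqrt a .
\]
\end{lemma}

\begin{proof}
First let $\pi$ be unrestricted. An off-diagonal entry of $\P_\pi$ has second moment $O(a/n^2)$. A transposition changes at most four terms of $Z_h$, so \eqref{poin} gives $\var Z_h\lesssim a/n$. Summing over $h$ proves the first bound.

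For the trace, a transposition is equivalent to changing $\W_1$ and $\W_h$ on $\mathcal N\times\mathcal N$. Here $\mathcal N$ consists of the two positions and their neighbors at lags $1$ and $h$. The trace changes by $O\{\sum_{s\in\mathcal N}(\P_\pi)_{ss}^{1/2}\}$, so its variance is $O(a)$.

For the mean, expand the trace as $\sum(\W_1)_{st}(\P_\pi)_{tu}(\W_h)_{uv}(\P'_\pi)_{vs}$. Terms with $(u,v)=(t,s)$ occur only for $h=1$, and contribute $2ab/n+O(1)$. There are $O(n)$ other terms with a repeated index. Each has an off-diagonal factor and, by Cauchy--Schwarz, mean absolute value $O(\sqrt a/n)$. There are $O(n^2)$ terms with four distinct indices. If $r_i,r_i'$ are the off-diagonal row sums of $\P,\P'$, then
\[
\sum_{i,j,l,m\text{ distinct}}P_{ij}P'_{lm}=\sum_ir_i\sum_ir_i'-4\sum_ir_ir_i'+2\sum_{i\ne j}P_{ij}P'_{ij}=O(n^2).
\]
So these terms contribute $O(1)$ in total.

Swapping positions $1$ and $\pi^{-1}(1)$ produces a uniform permutation fixing $1$. This changes the trace by $O(1)$, and changes $Z_h$ by at most eight off-diagonal entries. Given $\pi^{-1}(1)$, each such entry has one index that is uniform on at least $n-2$ values given the other. Its mean absolute value is therefore $O(n^{-1/2})$.
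\end{proof}

By Markov's inequality, there is an absolute $C_1$ such that the projection test rejects whenever
\begin{equation}\label{rej}
Z>C_1\alpha^{-1}\sqrt{k/n}.
\end{equation}

\subsection{Proof of Theorem~\ref{t2}}

Eventually $k=\lfloor n/2\rfloor$. Put $\Del=\sum_{h\ge1}\gamma_h\W_h$. Then $\K=\gamma_0\I+\Del+\A+o_P(\gamma_*)$, where $\A\succeq0$ has rank at most $cn$. We have $\|\Del\|\lesssim L\gamma_*$. The maximum defining $\gamma_*$ is attained at a lag at most $\sqrt L$, so for large $n_0$,
\[
\|\Del\|_1\ge\|\Del\|_\F^2/\|\Del\|\gtrsim n\gamma_*/L .
\]
The sum of the $i$ smallest eigenvalues of $\Del$ is convex in $i$, vanishes at $0$ and $n$, and has minimum $-\|\Del\|_1/2$. At $i=n-k$ it is therefore at most $-\|\Del\|_1/6$. By interlacing, adding $\A$ raises it by at most $2cn\|\Del\|$. Since $\I-\S$ selects the $n-k$ smallest eigenvalues of $\K$,
\[
-\tr(\Del\S)\le\tr\{(\Del+\A)(\I-\S)\}\le-\|\Del\|_1/6+2cn\|\Del\|+o_P(\gamma_*).
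\]
On the other hand, $|\bar Z_h|\le1$ gives $\tr(\Del\S)\le2L\gamma_*(Z+2)$. For small $c$, it follows that $Z+2\gtrsim n/L^2$ with probability tending to one. This implies \eqref{rej} when $n_0$ is large. \qed

\subsection{Proof of Theorem~\ref{t3}}

The projection $\S$ can be very sensitive to perturbations, since no eigenvalue gap is assumed. We avoid differentiating it by working with $\varphi(\K)$, the sum of the logarithms of the $k$ largest eigenvalues.

\begin{lemma}\label{l4}
Let $\K\succeq0$ have eigenvalues $\ell_1\ge\dots\ge\ell_n$ with $\ell_k>0$, and let $\S$ project onto its first $k$ eigenvectors. For symmetric $\B$, put
\[
g=\varphi(\K^{1/2}e^{\B}\K^{1/2})-\varphi(\K)-\tr(\B\S).
\]
\begin{itemize}
\item[(a)] We have $g\ge\frac12e^{-2\|\B\|}\|\S\B(\I-\S)\|_\F^2$.
\item[(b)] Let $\P$ and $\P'$ project onto eigenvectors $k-m+1,\dots,k$ and $k+1,\dots,k+m$. If $\delta=\log(\ell_{k-m+1}/\ell_{k+m})$ is finite, then $g\ge\|\P\B\P'\|_\F^2/\{4(\delta+\|\B\|)\}$.
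\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\V$ contain the first $k$ eigenvectors, and put $f(x)=\log\det(\V^\top e^{x\B}\V)$. Restricting to their span gives $g\ge f(1)-f'(0)$. If $\S_x$ projects onto the range of $e^{x\B/2}\V$, then $f''(x)=\|(\I-\S_x)\B\S_x\|_\F^2$. The identity
\[
(\I-\S)\B\S=(\I-\S)e^{-x\B/2}\{(\I-\S_x)\B\S_x\}e^{x\B/2}\S
\]
gives $f''(x)\ge e^{-2\|\B\|}f''(0)$ on $[0,1]$. Integrate twice.

(b) By continuity, assume $\K=e^{\H}$. The inequality $\|e^{\H+\B}\|\le\|e^{\H/2}e^{\B}e^{\H/2}\|$ holds for symmetric matrices \citep[Chapter IX]{bhatia}. Applied to the $k$th exterior power, it gives
\[
\varphi(\K^{1/2}e^{\B}\K^{1/2})\ge\tr\{(\H+\B)\S'\}
\]
for every orthogonal projection $\S'$ of rank $k$. Take $\S'=e^{x\Om}\S e^{-x\Om}$ with $\Om=\P'\B\P-\P\B\P'$, and write $w=\|\P\B\P'\|_\F^2$. At $x=0$, the right side equals $\varphi(\K)+\tr(\B\S)$ and has derivative $2w$. The second derivative of $\S'$ is traceless, is supported on the range of $\P+\P'$, and has trace norm at most $8w$. Hence $g\ge2xw-4x^2(\delta+\|\B\|)w$. Optimize over $x$.
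\end{proof}

Below, constants may depend on $\alpha$ and $\epsilon$, and $r=\min(n,p)\asymp k$.

\medskip\noindent\emph{Step 1: a deterministic inequality.}
The Gram matrix of $X_1,\varepsilon_2,\dots,\varepsilon_n$ is $\K_0=(\I-\rho\L)\K(\I-\rho\L)^\top$. It has rank at least $k$ almost surely. Let $\S_0$ be its leading projection, and put
\[
\T=(\I-\rho\L)^\top(\I-\rho\L),\qquad\B=-\log\{(\I-\rho\L)(\I-\rho\L)^\top\},\qquad\W=\sum_{h\ge1}\frac{\rho^h}h\W_h .
\]
We first show that
\begin{equation}\label{logs}
\|\log\T+\W\|_1+\|\B-\W\|_1\lesssim\rho^2 .
\end{equation}
The derivative of $\log\T$ in $\rho$ is $\int_0^\infty(\T+x\I)^{-1}\dot\T(\T+x\I)^{-1}dx$. Since $\|\L\L^\top-\L^\top\L\|_1=2$, commuting factors costs $O(|\rho|)$ in trace norm. Up to this error the derivative equals $\T^{-1}\dot\T$, and in turn
\[
-\L(\I-\rho\L)^{-1}-\L^\top(\I-\rho\L^\top)^{-1}=-\dot\W .
\]
Integrating proves the first bound in \eqref{logs}. Time reversal gives the second.

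The matrix $\K_0$ has the eigenvalues of $\K^{1/2}\T\K^{1/2}$, and $\K$ has those of $\K_0^{1/2}e^{\B}\K_0^{1/2}$. Let $g$ be the quantity in Lemma~\ref{l4} for $(\K_0,\B)$. Applying part (a) to $(\K,\log\T)$ yields
\[
-\tr(\S\log\T)\ge\varphi(\K)-\varphi(\K_0)=\tr(\B\S_0)+g .
\]
By \eqref{logs}, $\tr(\W\S)\ge\tr(\W\S_0)+g-O(\rho^2)$.

The values of $\bar Z_h$ for $\S$ and $\S_0$ differ by $O(\sqrt{k/n}+|\rho|)$. If $k=\lfloor n/2\rfloor$, this follows from $|\bar Z_h|\le1$. If $k=p$, the range of $\S_0$ is the image of that of $\S$ under $\I-\rho\L$, so $\|\S-\S_0\|\lesssim|\rho|$. Since $|\rho|^h/h\le|\rho|h^{-2}$, we conclude that
\begin{equation}\label{Zlow}
Z(\S)\ge\frac g{2|\rho|}-Z(\S_0)-O\big(\sqrt{r/n}+|\rho|\big).
\end{equation}

\medskip\noindent\emph{Step 2: exchangeability.}
Permuting $\varepsilon_2,\dots,\varepsilon_n$ at random does not change their law, so Lemma~\ref{l3} applies to spectral projections of $\K_0$. Consider the pair $(\P,\P')=(\S_0,\I-\S_0)$, and also the pair in Lemma~\ref{l4}(b) with $m=\lfloor n/8\rfloor$. In both cases the ranks satisfy $a\gtrsim r$ and $b\gtrsim n$. By Lemma~\ref{l3} and \eqref{logs}, with probability at least $1-\epsilon/2$ we have $Z(\S_0)\lesssim\sqrt{r/n}$ and, for both pairs,
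\[
2\sqrt a\,\|\P\B\P'\|_\F\ge|\tr(\W_1\P\B\P')|\ge2|\rho|ab/n-O(|\rho|\sqrt a).
\]
For large $r$ this gives $\|\P\B\P'\|_\F^2\gtrsim\rho^2r$. Since $\|\B\|\lesssim|\rho|$, Lemma~\ref{l4} and \eqref{Zlow} yield
\begin{equation}\label{Zfin}
Z(\S)\ge c|\rho|r\max\{1,(\delta+|\rho|)^{-1}\}-O(\sqrt{r/n}),
\end{equation}
where $\delta$ is computed from $\K_0$, and $\delta=\infty$ if $\ell_{k+m}=0$.

\medskip\noindent\emph{Step 3: the width of the spectrum.}
Cauchy--Schwarz gives $D_n\le p$. Fix a large constant $C_2$. If $D_n\le C_2n$, then $D_n\le C_2r$. In this case $\rho^2nr$ is large, and \eqref{Zfin} implies \eqref{rej}.

Otherwise $r=n$. Choose $\Q$ attaining at least half of the supremum $D_n$. Let $\tau=\E\|\Q\varepsilon_2\|^2$, and let $\G$ be the Gram matrix of $\Q\varepsilon_2,\dots,\Q\varepsilon_n$. Then $\E\|\G-\tau\I\|_\F^2\le2n^2\tau^2/D_n$. With probability at least $1-\epsilon/2$, all but $n/16$ eigenvalues of $\G$ therefore equal $\tau\{1+O(\sqrt{n/D_n})\}$.

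The matrix $\K_0$ arises from $\G$ by adding a positive semidefinite matrix of rank at most $n/4$, and then one row and column. By interlacing, its eigenvalues with indices $k-m+1,\dots,k+m$ obey the same bound. For large $C_2$, this gives $\delta\lesssim\sqrt{n/D_n}$. The leading term in \eqref{Zfin} is then at least a constant times $\min(n,|\rho|\sqrt{nD_n})$, and \eqref{rej} follows. \qed

\section{Proofs of Theorem~\ref{t4} and Corollary~\ref{cor}}

\subsection{Proof of Theorem~\ref{t4}}

Take mean zero and average over a Haar rotation, both under the alternative and under the i.i.d.\ $N(0,\Sig)$ null. The Gram matrix is then sufficient. Under the null it is $\K=\sum_j\lambda_jz_jz_j^\top$, with independent standard normal $z_j\in\R^n$. Under the alternative it is distributed as $e^{\B}\K e^{\B}$, where $\B=\frac12\log[\rho^{|s-t|}]$ satisfies $\|\B\|_\F\lesssim|\rho|\sqrt n$.

We construct a random variable $\xi$ such that, for every smooth compactly supported $F$,
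\begin{equation}\label{ibp}
\E\langle\nabla F(\K),\B\K+\K\B\rangle=\E\{F(\K)\xi\},\qquad\E\xi^2\lesssim d_{2n}\|\B\|_\F^2 .
\end{equation}
Apply \eqref{ibp} to $F(e^{x\B}\cdot e^{x\B})$ and integrate over $x\in[0,1]$. This bounds the total variation distance between the two laws by $\E|\xi|$, and proves the theorem.

We use Gaussian integration by parts \citep[Section 1.3]{nualart}. If a vector field $v$ and its weak gradient are square integrable under a standard normal law, then $\E\,\partial_vF=\E(F\xi_v)$ for a centered $\xi_v$ with $\E\xi_v^2\le\E\|v\|^2+\E\|\nabla v\|_\F^2$.

Let $\U_1$ contain the first $\min(2n,p)$ vectors $z_j$, and let $\A_1$ be their contribution to $\K$. The field $v=\B\U_1$ moves $\K$ in the direction $\B\A_1+\A_1\B$, and $\E\xi_v^2\le2\min(2n,p)\|\B\|_\F^2$. This proves \eqref{ibp} when $p\le2n$.

For $p>2n$, write $\K=\A_1+t_{2n}\I+\D$. The matrix $\D$ is independent of $\U_1$, and $\E\D^2=(n+1)s_{2n}^2\I$. It remains to produce the directions $\B\D+\D\B$ and $2t_{2n}\B$.

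For $b\le\lfloor p/(2n)\rfloor$, let $\U_b$ be the $b$th block of $2n$ vectors $z_j$, and let $\Lam_b$ be the diagonal matrix of their eigenvalues. For a fixed symmetric $\H$, the field
\[
v=\tfrac12\H\V\Lam_b^{-1},\qquad\V=(\U_b\U_b^\top)^{-1}\U_b,
\]
moves $\K$ in the direction $\H$. The derivative of $\V$ in a direction $\mathbf Y$ is
\[
(\U_b\U_b^\top)^{-1}\mathbf Y(\I-\U_b^\top\V)-\V\mathbf Y^\top\V .
\]
Writing $\sigma$ for the smallest singular value of $\U_b$, we obtain
\[
\|v\|_\F^2+\|\nabla v\|_\F^2\lesssim\lambda_{2nb}^{-2}\|\H\|_\F^2(\sigma^{-2}+n\sigma^{-4}).
\]
The bound $\pr(\sigma\le x\sqrt n)\le(Cx)^{n+1}$ \citep[Proposition 10.4]{hmt} gives $\E\sigma^{-4}\lesssim n^{-2}$ for $n\ge n_0$. The field is smooth off a set of codimension $n+1$, so integration by parts applies. It produces a centered function $\xi_b(\H)$ of $\U_b$ with
\begin{equation}\label{shift}
\E\xi_b(\H)^2\lesssim\|\H\|_\F^2/(n\lambda_{2nb}^2).
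\end{equation}

For the first direction, condition on $\D$ and use $\xi_1(\B\D+\D\B)$. Its second moment is $O(\|\B\|_\F^2s_{2n}^2/\lambda_{2n}^2)$. This is $O(R_{2n}\|\B\|_\F^2)$, because $s_{2n}^2\le\lambda_{2n}t_{2n}$.

For the second direction, divide the shift among the independent blocks, as in the Fisher information inequality of \citet{stam}. Take weights $w_b\propto\lambda_{2nb}^2$ summing to one, and use $\sum_bw_b\xi_b(2t_{2n}\B)$. By \eqref{shift} and $s_{2n}^2\le2n\sum_b\lambda_{2nb}^2$, its second moment is at most a constant times
\[
\frac{t_{2n}^2\|\B\|_\F^2}{n\sum_b\lambda_{2nb}^2}\le2R_{2n}\|\B\|_\F^2 .
\]
Adding the three variables proves \eqref{ibp}. \qed

\subsection{Proof of Corollary~\ref{cor}}

For $j\le l<p$, Cauchy--Schwarz gives $t_j\le t_l+\sqrt{l-j}\,s_j$, so $R_j\le2R_l+2l$. Together with $R_j\le p$, this shows that $d_j\lesssim d_l$ whenever $j\le l$.

For the upper bound, put $j=\lfloor n/5\rfloor$ and suppose $R_j>1$. Let $\Q$ remove the mean and the first $j$ principal components. Its corank is at most $n/4$ for large $n$. The matrix $\Q\Sig\Q$ has trace at least $t_j-s_j$ and Frobenius norm at most $s_j$, so $D_n\gtrsim(\sqrt{R_j}-1)^2$. Whether or not $R_j>1$, it follows that $\min(n,p)+D_n\gtrsim d_j$. If $n\ge Cn_*$ with $C$ large, then
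\[
\rho^2n\{\min(n,p)+D_n\}\gtrsim C\rho^2n_*d_{n_*}\ge C,
\]
and Theorem~\ref{t3} applies.

For the lower bound, let $n\le n_*/C$. Put $n'=\max(n,n_0)\le n_0n$ and $l=n_*-1$. For large $C$ we have $2n'\le l$, and so
\[
\rho^2n'd_{2n'}\lesssim(n'/l)\,\rho^2l\,d_l\lesssim1/C .
\]
Since $\beta_{n,p}\le\beta_{n',p}$, Theorem~\ref{t4} completes the proof. \qed

\begin{thebibliography}{99}\small
\bibitem[Ahn et al.(2007)]{ahn} Ahn, J., Marron, J. S., Muller, K. M. and Chi, Y.-Y. (2007). The high-dimension, low-sample-size geometric representation holds under mild conditions. \emph{Biometrika} 94, 760--766.
\bibitem[Aoshima and Yata(2018)]{ay} Aoshima, M. and Yata, K. (2018). Two-sample tests for high-dimension, strongly spiked eigenvalue models. \emph{Statist. Sinica} 28, 43--62.
\bibitem[Bartlett et al.(2020)]{bllt} Bartlett, P. L., Long, P. M., Lugosi, G. and Tsigler, A. (2020). Benign overfitting in linear regression. \emph{Proc. Natl. Acad. Sci.} 117, 30063--30070.
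\bibitem[Bhatia(1997)]{bhatia} Bhatia, R. (1997). \emph{Matrix Analysis}. Springer.
\bibitem[Bochnak et al.(1998)]{bcr} Bochnak, J., Coste, M. and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.
\bibitem[Chang et al.(2026)]{chll} Chang, J., He, J., Li, W. and Lin, C. (2026). An adaptive $L_2$-type test for high-dimensional white noise. arXiv:2609.33418.
\bibitem[Chang et al.(2017)]{cyz} Chang, J., Yao, Q. and Zhou, W. (2017). Testing for high-dimensional white noise using maximum cross-correlations. \emph{Biometrika} 104, 111--127.
\bibitem[Chen and Liu(2018)]{chenliu} Chen, X. and Liu, W. (2018). Testing independence with high-dimensional correlated samples. \emph{Ann. Statist.} 46, 866--894.
\bibitem[Diaconis and Shahshahani(1981)]{ds} Diaconis, P. and Shahshahani, M. (1981). Generating a random permutation with random transpositions. \emph{Z. Wahrsch. Verw. Gebiete} 57, 159--179.
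\bibitem[Efron(2009)]{efron} Efron, B. (2009). Are a set of microarrays independent of each other? \emph{Ann. Appl. Stat.} 3, 922--942.
\bibitem[Halko et al.(2011)]{hmt} Halko, N., Martinsson, P. G. and Tropp, J. A. (2011). Finding structure with randomness. \emph{SIAM Rev.} 53, 217--288.
\bibitem[Hall et al.(2005)]{hmn} Hall, P., Marron, J. S. and Neeman, A. (2005). Geometric representation of high dimension, low sample size data. \emph{J. R. Stat. Soc. B} 67, 427--444.
\bibitem[Hoff(2016)]{hoff} Hoff, P. D. (2016). Limitations on detecting row covariance in the presence of column covariance. \emph{J. Multivariate Anal.} 152, 249--258.
\bibitem[Jung and Marron(2009)]{jung} Jung, S. and Marron, J. S. (2009). PCA consistency in high dimension, low sample size context. \emph{Ann. Statist.} 37, 4104--4130.
\bibitem[Li et al.(2026)]{lxz} Li, M., Xu, Y. and Zhou, Z. (2026). Testing for serial independence via auto Hilbert--Schmidt independence criterion. arXiv:2605.22025.
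\bibitem[Li et al.(2019)]{llyy} Li, Z., Lam, C., Yao, J. and Yao, Q. (2019). On testing for high-dimensional white noise. \emph{Ann. Statist.} 47, 3382--3412.
\bibitem[Nualart(2006)]{nualart} Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer.
\bibitem[Stam(1959)]{stam} Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Inform. Control} 2, 101--112.
\bibitem[Zhu et al.(2020)]{zzys} Zhu, C., Zhang, X., Yao, S. and Shao, X. (2020). Distance-based and RKHS-based dependence metrics in high dimension. \emph{Ann. Statist.} 48, 3366--3394.
\bibitem[Zhu et al.(2025)]{wise} Zhu, Q., Liu, M., Han, Y. and Zhou, D. (2025). WISE: A weighted similarity aggregation test for serial independence. arXiv:2509.05678.
\end{thebibliography}
\end{document}
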